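# Zero Signal Is the Worst Case: Sharp Gaps and Forgetting for Noisy Double-Bracket Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider streaming eigendecomposition when an arbitrary time-varying matrix $C(t)$ is observed through Gaussian orthogonal white noise of strength $\varepsilon$. No spectral gap, uniform norm bound or stationarity is assumed. The projector double-bracket flow is then driven by a random matrix product $X_t$. We prove that zero is the worst input: at every time, the $n-1$ consecutive singular-value ratios of $X_t$ jointly dominate, in law, those obtained with $C=0$. Consecutive Lyapunov exponents therefore differ by at least $2\varepsilon^2$ in every dimension. We also prove that the tracked $k$-dimensional subspace forgets its initial value in total variation, with error at most $3k\,e^{-2\varepsilon^2t}$. Both exponents are optimal.

In discrete time, the noisy power method forgets in $O(\varepsilon^{-2}\log(2k/\varepsilon))$ steps on any sequence of contractions, independently of the dimension. Its Lyapunov gaps are at least $c/(n+\varepsilon^{-2})$. These results give an entry time that is uniform over initializations, and global input-to-state stability in distribution. Under the same tangent noise, the state-dependent flow of Li and Feng can need time exponential in $n$.

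## 1 Introduction

A streaming eigensolver updates an orthonormal frame from products with a changing, noisy matrix. Because it runs indefinitely, it must recover from whatever state the earlier data have left behind. Li and Feng [1] study observations $C_{\rm sig}+\sigma_t^2I+E_t$ and construct a double-bracket iteration that ignores the scalar background exactly. Their stability theorem is local and needs a spectral gap. Their entry time into the stable region depends on the initialization, and the admissible noise shrinks exponentially with that time. They give no uniform entry time and leave discrete stability for top-$k$ tracking open.

The underlying question concerns matrix products. Subspace iteration loses memory of its start when the singular values of the accumulated product separate. Atnip, Froyland, González-Tokman and Quas [2] showed that noise forces this separation for every bounded input sequence. Bednarski, DeWitt and Quas [3] obtained a rate of order $\varepsilon^2$, with a constant depending on the noise density. To analyze an algorithm one also needs the dependence on the dimension, and a finite-time estimate from the worst initial state.

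We obtain these estimates and, for white noise, identify the worst input. Li and Feng use the fact that $I$ is central in the matrix algebra. Rotation-invariant *noise* has a second-order version of this property: up to a random rotation, its generator is the central Casimir operator. It can therefore be moved past the entire input.

**Contributions.**

1. **Zero input minimizes every gap.** The singular-value gaps for any input jointly dominate those of pure noise (Theorems 2.1 and 3.1).
2. **Sharp forgetting from every initialization.** Total variation decays at rate $2\varepsilon^2$, with a prefactor independent of the dimension and the input (Theorem 3.2).
3. **Uniform entry, and an obstruction.** The projector flow has a gap-free entry time. The generator of [1] can be locally stable and still need exponential time from a Haar start (Corollary 3.3 and Proposition 3.4).
4. **Discrete extension.** One smoothness parameter controls forgetting and gaps for general independent matrix products (Theorem 4.1). Applications include a shift-invariant matrix-free iteration (Corollary 4.3). The block power method is treated by the same argument (Proposition 4.4).

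**Scope.** Inputs are deterministic. By conditioning, the results also cover random inputs independent of the noise. The positive results concern the projector flow and its QR discretizations, whose generator differs from the full-basis generator of [1].

## 2 Problem Setup and Central Noise Splitting

### 2.1 Observation Model

Fix $n\ge2$ and $\varepsilon>0$. Let $W_t$ be a symmetric matrix Brownian motion with independent entries on and above the diagonal, of variance $2t$ on the diagonal and $t$ off it. Let $K_t$ be a skew-symmetric matrix Brownian motion with independent entries of variance $t$ above the diagonal.

The observation increment is $C(t)\,dt+\varepsilon\,dW_t$, where $C:[0,\infty)\to\mathbb R^{n\times n}$ is any piecewise continuous function. It need not be symmetric. The accumulated product solves the Stratonovich equation
$$dX=C(t)X\,dt+\varepsilon\,(\circ dW)X,\qquad X_0=I. \tag{1}$$
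Write $X^0_t$ for the solution with $C=0$. For an invertible matrix with singular values $s_1\ge\dots\ge s_n$, define the gaps
$$\gamma_k=\log(s_k/s_{k+1}),\qquad \gamma=(\gamma_1,\dots,\gamma_{n-1}).$$

### 2.2 Projector Double-Bracket Flow

The tracked frame is $M_t=\operatorname{qf}(X_tM_0)$, where $\operatorname{qf}$ is the orthonormal QR factor. For symmetric $C$, the projector $P$ onto its first $k$ columns satisfies
$$dP=[P,[P,\;C\,dt+\varepsilon\circ dW]]. \tag{2}$$
Up to a time normalization, this is the Grassmann flow of [1] driven by the noisy observation. Adding $\sigma(t)^2I$ to $C(t)$ multiplies $X_t$ by a scalar, so it changes neither $M_t$ nor $\gamma(X_t)$.

A *state* is one of the following objects, each with an associated constant $D$:

- a $k$-dimensional subspace, with $D=k$;
- an ordered orthonormal $k$-frame modulo column signs, with $D=2k^2$. The case $k=n$ is a full basis.

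Invertible matrices act on frames through $\operatorname{qf}$. We write $d_{\rm TV}$ for the total variation distance between laws, normalized to lie in $[0,1]$, and $\operatorname{tf}$ for the trace-free part of a matrix.

### 2.3 The Splitting Identity

**Theorem 2.1 (Central Splitting).** Let $\widetilde W$ be a copy of $W$ independent of $K$, and let
$$dY=C(t)Y\,dt+\varepsilon(\circ dK)Y,\qquad dB=\varepsilon B\circ d\widetilde W,\qquad Y_0=B_0=I.$$
Then, as processes,
$$\boxed{\;X_tX_t^\top\ \overset{\rm law}{=}\ (Y_tB_t)(Y_tB_t)^\top .\;} \tag{3}$$

The input appears only in $Y$. The independent factor $B_t$ is pure noise: $B_t^\top$ has the law of $X_t^0$. The proof in Appendix A is a matrix form of $(a+b)^2=(a-b)^2+4ab$.

## 3 Universal Gaps and Global Stability

### 3.1 Gap Domination

**Theorem 3.1 (Zero Input Is the Worst Case).** For every input $C$:

(i) For each $t$, the matrices $X_t$ and $X_t^0$ can be coupled so that
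$$\boxed{\;\gamma_k(X_t)\ge\gamma_k(X_t^0)\quad\text{for all }k=1,\dots,n-1.\;}$$

(ii) Almost surely, along integer times,
$$\liminf_{t\to\infty}\gamma_k(X_t)/t\ge2\varepsilon^2 .$$
Equality holds for $C=0$.

(iii) Let $P_t,P_t'$ be the projectors obtained from two independent Haar subspaces of dimension $k$, driven by the same observations. Almost surely, along integer times,
$$\limsup_{t\to\infty} t^{-1}\log\|P_t-P'_t\|_2\le-2\varepsilon^2 .$$

In particular, whenever the Lyapunov exponents exist, they are separated by at least $2\varepsilon^2$.

Theorems 2.1 and 3.1 remain true if $X$ is also multiplied on the left by prescribed invertible matrices at a discrete set of times. They also allow an additional independent matrix white noise of any covariance. In both cases one inserts the same operation into the equation for $Y$, and the proofs are unchanged.

### 3.2 Forgetting in Total Variation

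Gaps synchronize generic initial states. The next theorem covers every initial state at every finite time.

**Theorem 3.2 (Sharp Forgetting).** For every input, every $t\ge0$ and any two states $x,x'$ of the same type,
$$\boxed{\;d_{\rm TV}(X_tx,\;X_tx')\le 3D\,e^{-2\varepsilon^2t}.\;} \tag{4}$$
For every $1\le k<n$, the exponent for $k$-dimensional subspaces cannot be increased, even if only constant symmetric inputs are allowed.

The proof is in Appendix B. Subspaces that differ in one direction lie on a common circle, and an invertible matrix carries this circle projectively to another one. The $H^{1/2}$ seminorm on a circle is projectively invariant, so the input cannot increase it. The noise contracts it at a fixed rate.

### 3.3 Finite-Time Entry

Let $C_{\rm sig}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For a rank-$k$ projector define the deficit
$$\mathcal E(P)=\lambda_1+\dots+\lambda_k-\operatorname{tr}(C_{\rm sig}P).$$

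**Corollary 3.3 (Uniform Entry).** Suppose $C(t)=C_{\rm sig}+\sigma(t)^2I+E(t)$ on $[T-s,T]$, with $E$ symmetric. For every earlier input, every initial subspace and every $z>0$,
$$\mathbb P\Big(\mathcal E(P_T)>2\varepsilon^2\big(k(n-k)\log2+z\big)\Big)\le e^{-z}+3ke^{-2\varepsilon^2s}+\Big(\frac1{8\varepsilon^2}\int_{T-s}^T\|\operatorname{tf}E\|_F^2\,dt\Big)^{1/2}.$$

The choice of generator matters. Li and Feng use $\Omega(M)=[A,\operatorname{diag}A]$ with $A=M^\top C_{\rm sig}M$. By Lemma B.2, the noise in (1) acts on frames, in law, as $\varepsilon(\circ dK)M$. We give their flow this same noise:
$$dM=M\Omega(M)\,dt+\varepsilon(\circ dK)M. \tag{5}$$

**Proposition 3.4 (Exponential Entry Time).** Let $C_{\rm sig}=uu^\top$ with $\|u\|=1$, and let $\varepsilon^2=a/n$ with $0<a\le1/16$. For the flow (5), put $q(t)=\max_i\langle u,M_te_i\rangle^2$.

(i) If $M_0$ is Haar distributed, then $\mathbb P(\sup_{[0,t]}q\ge a/4)\le n(2+t)e^{-an/32}$.

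(ii) If $u$ is a column of $M_0$, then $\mathbb P(\inf_{[0,t]}q\le3/4)\le(1+nt)e^{-n/4}$.

For fixed $a$, the flow (5) thus keeps the signal once it has found it, but takes exponentially long to find it. For the same signal and noise, Corollary 3.3 shows that (2) has squared overlap at least $1-2a$ at time $t$, from any start. The failure probability is at most $e^{-0.3n}+3e^{-2at/n}$. Both results are proved in Appendix C.

## 4 Discrete Extension: Top-$k$ Eigentracking

### 4.1 General Independent Products

For an orthonormal pair $e,e'$, define the rotation and stretch generators
$$J=e'e^\top-ee'^\top,\qquad H=ee^\top-e'e'^\top .$$
A random invertible matrix $X$ is *$\beta$-smooth under rotations* if
$$d_{\rm TV}(Xe^{sJ},X)\le\beta|s|$$
for all such $J$ and all real $s$. Smoothness *under stretches* is defined in the same way with $H$.

**Theorem 4.1 (Discrete Forgetting and Gaps).** Let $X_1,X_2,\dots$ be independent random invertible matrices, not necessarily identically distributed. Put $X_{1:t}=X_t\cdots X_1$.

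(i) If each is $\beta$-smooth under rotations, then for $t\ge2$ and any two states of the same type,
$$d_{\rm TV}(X_{1:t}x,\;X_{1:t}x')\le\frac\pi2D\beta\Big(1-\frac2{3(1+\pi\beta)^2}\Big)^{t-2}.$$

(ii) If each is $\beta$-smooth under stretches and $\beta\ge1$, then for an absolute constant $c_0$,
$$\mathbb E\,e^{-\gamma_k(X_{1:t})/2}\le c_0\,n\,e^{-t/(1152\beta^2)}.$$
Consequently $\liminf_t\gamma_k(X_{1:t})/t\ge1/(576\beta^2)$ almost surely.

**Lemma 4.2 (Additive Noise).** Let $X=A+\varepsilon G$, with $A$ deterministic, $\|A\|_2\le1$ and $0<\varepsilon\le1$. The following values of $\beta$ are admissible.

| Law of $G$ | Rotations | Stretches |
|---|---|---|
| i.i.d. standard Gaussian entries | $1/(\sqrt\pi\,\varepsilon)$ | $\sqrt{n+1/(2\varepsilon^2)}$ |
| i.i.d. entries with density $p$ | $c_p(\varepsilon^{-1}+\sqrt n)$ | $c_p(\varepsilon^{-1}+\sqrt n)$ |
| uniform on $\lVert G\rVert_2\le1$ | $2n^2/\varepsilon$ | $2n^2/\varepsilon$ |

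In the second row, $p$ is an absolutely continuous function with mean zero, finite variance and $\int(1+x^2)p'^2/p<\infty$. The constant $c_p$ depends only on $p$.

For Gaussian noise, the Lyapunov gaps are therefore at least $1/(576(n+\varepsilon^{-2}))$. Neither term can be dropped. Newman's formula [4] gives a top gap asymptotic to $1/(2n)$ for $A_t=0$ as $n\to\infty$. It gives gaps asymptotic to $\varepsilon^2$ for $A_t=I$ as $\varepsilon\to0$.

### 4.2 Algorithm and Input-to-State Stability

Let $C_1,C_2,\dots$ be symmetric. Choose $\eta>0$ with $\eta(\lambda_{\max}(C_t)-\lambda_{\min}(C_t))\le1$ for all $t$.

**Algorithm 1 (Shift-Invariant Noisy Subspace Iteration).** Start from any orthonormal $M_0\in\mathbb R^{n\times k}$. For $t=1,2,\dots$:

1. Compute $c_t=e_1^\top C_te_1$. Let $A_t$ denote the operator $\frac12(I+\eta(C_t-c_tI))$.
2. Draw an $n\times k$ standard Gaussian matrix $G_t$.
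3. Set $M_t=\operatorname{qf}(A_tM_{t-1}+\varepsilon G_t)$.

This is the noisy power method [5] applied to a centered observation. A step costs $k+1$ matrix–vector products and $O(nk^2)$ arithmetic. The trajectory is unchanged by $C_t\mapsto C_t+\sigma_t^2I$.

**Corollary 4.3 (Global ISS in Distribution).** Let $0<\varepsilon\le1$. Run steps 2–3 with two sequences of contractions $(A_t)$ and $(A'_t)$, from arbitrary initial frames. For $0\le s\le T$, the resulting states satisfy
$$d_{\rm TV}(x_T,x_T')\le\frac{2D}\varepsilon e^{-\varepsilon^2s/12}+\frac1{2\varepsilon}\Big(\sum_{T-s<t\le T}\|A_t-A_t'\|_F^2\Big)^{1/2}.$$

The law of the output therefore depends, up to error $\delta$, only on the last $\lceil12\varepsilon^{-2}\log(2D/(\varepsilon\delta))\rceil$ observations. Any guarantee on the final state that is proved from a warm start over such a window holds from every start, with additional failure probability $\delta$.

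### 4.3 Sampling Noise

For Gaussian data, no noise needs to be added.

**Proposition 4.4 (Block Power Method).** Let $X_t$ be the sample covariance of $m\ge n$ fresh samples from $N(0,\Sigma_t)$, where the $\Sigma_t\succ0$ are arbitrary. For $t\ge2$,
$$d_{\rm TV}(X_{1:t}x,\;X_{1:t}x')\le D\sqrt m\,(1-1/m)^{t-2}.$$

The results of this section are proved in Appendix D.

## 5 Conclusion and Limitations

No input chosen independently of Gaussian orthogonal noise can weaken the singular-value gaps that the noise creates. The same noise erases the initial state of the projector flow at the sharp rate $2\varepsilon^2$. Both effects persist in discrete time, where forgetting under Gaussian noise remains dimension-free.

**Limitations.** The exact comparison is proved for white noise, and the discrete numerical constants are not sharp. Theorem 4.1 does not cover noise confined to symmetric matrices, and Proposition 4.4 treats only one such model. Corollary 4.3 is distributional and concerns a different update from the weighted Stiefel iteration of [1]. Proposition 3.4 uses noise outside the hypotheses of the entry theorem of [1]. We have not determined whether the *noiseless* flow of [1] converges in polynomial time from a Haar start.

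## Related Works and Proof Roadmap

**Non-Stationary Matrix Products.** The closest results are [2, 3]. The second builds on the entropy method of [6]. To our knowledge, the exact comparison in Theorem 3.1 and dimension-free forgetting for arbitrary inputs are new. Reducing one gap to a circle fiber of the flag manifold appears in [3, 9]. The half-density argument used for Theorem 4.1(ii) goes back to Furstenberg [7], with non-stationary versions in [8].

**Matrix Brownian Motion.** The zero-input process is classical [4, 10], as is the splitting of the Casimir operator into symmetric and skew-symmetric parts. Theorem 2.1 applies that splitting in the presence of an arbitrary input. Gap monotonicity is known for Euclidean Dyson-type systems; see [11]. We prove the hyperbolic version that we need.

**Streaming Eigensolvers and Stability.** Double-bracket flows originate with Brockett [12]. The analyses in [5, 13, 14, 15] bound the error relative to a fixed target matrix, and [16] studies Langevin mixing for fixed potentials. The last-window argument in Corollary 4.3 follows the pattern used for convex problems in [17]. The trap in Proposition 3.4 is an entropic barrier of the kind found in tensor PCA [18].

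**Roadmap.** Appendix A proves splitting and gap domination. Appendix B proves forgetting from three classical tools: Douglas's conformally invariant energy, Nash's smoothing argument and the path idea of Bubley and Dyer. Appendix C treats entry times, and Appendix D treats discrete products.

## A Proofs for Splitting and Gap Domination

### A.1 Proof of Theorem 2.1

For symmetric $Z$, the covariances of $W$ and $K$ give
$$dW\,Z\,dW=(Z+(\operatorname{tr}Z)I)\,dt,\qquad dK\,Z\,dK^\top=((\operatorname{tr}Z)I-Z)\,dt .$$
By Itô's formula, $Z=XX^\top$ satisfies
$$dZ=\big(CZ+ZC^\top+\varepsilon^2((n+2)Z+(\operatorname{tr}Z)I)\big)dt+\varepsilon(dW\,Z+Z\,dW). \tag{6}$$
Now take $Z=GG^\top$ with $G=YB$. Then
$$dZ=\big(CZ+ZC^\top+\varepsilon^2((\operatorname{tr}Z)I-nZ)+2\varepsilon^2(n+1)Z\big)dt+\varepsilon[dK,Z]+2\varepsilon G\,d\widetilde W\,G^\top. \tag{7}$$
The two drifts agree.

For a symmetric test matrix $S$, the quadratic variation of $\operatorname{tr}(SZ)$ in (6) has rate $2\varepsilon^2\|ZS+SZ\|_F^2$. In (7) the rate is
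$$2\varepsilon^2\|ZS-SZ\|_F^2+8\varepsilon^2\operatorname{tr}(SZSZ).$$
These agree because $\langle ZS,SZ\rangle_F=\operatorname{tr}(SZSZ)$. By polarization, both processes solve the same martingale problem. Equation (6) is a linear SDE, so this problem has a unique solution in law. ∎

### A.2 Gap Monotonicity

**Lemma A.1.** For every invertible $g$ and every bounded, continuous, coordinatewise increasing $\Phi$,
$$\mathbb E\,\Phi(\gamma(gB_t))\ge\mathbb E\,\Phi(\gamma(B_t)).$$

*Proof.* We use the following result of [10], in our time normalization. If $g$ has distinct singular values, then the processes $x_i=\log s_i(gB_\tau)$ never collide, and they solve
$$dx_i=\sqrt2\,\varepsilon\,db_i+\varepsilon^2\sum_{j\ne i}\coth(x_i-x_j)\,d\tau$$
with independent standard Brownian motions $b_i$.

The drift of $\gamma_k$ is $\varepsilon^2F_k(\gamma)$, where
$$F_k(\gamma)=2\coth\gamma_k+\sum_{j\ne k,k+1}\big(\coth(a_j+\gamma_k)-\coth a_j\big).$$
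Here $a_j=x_j-x_k$ for $j<k$, and $a_j=x_{k+1}-x_j$ for $j>k+1$. Each $a_j$ is a sum of gaps other than $\gamma_k$. Convexity of $\coth$ on $(0,\infty)$ gives $\partial F_k/\partial\gamma_l\ge0$ for $l\neq k$.

Drive two solutions by the same Brownian motions, with initial gaps $\tilde\gamma(0)\ge\gamma(0)>0$. Their difference $\Delta=\tilde\gamma-\gamma$ solves
$$\dot\Delta=\varepsilon^2\Big(\int_0^1DF(\gamma+r\Delta)\,dr\Big)\Delta .$$
The coefficient matrix is continuous in time and has nonnegative off-diagonal entries. Hence $\Delta$ stays nonnegative.

Apply this with initial gaps $\gamma(g)+\zeta\mathbf 1$ and $\zeta\mathbf 1$, and let $\zeta\downarrow0$. Continuity of $\gamma(gB_t)$ in $g$ gives the claim. ∎

### A.3 Proof of Theorem 3.1

**(i)** In (3), condition on $Y_t$ and apply Lemma A.1. Since $\gamma(B_t)$ has the law of $\gamma(X_t^0)$, this is stochastic domination. Strassen's theorem turns it into a coupling.

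**(ii)** Fix a unit decomposable $j$-vector $v$, and let $P$ project onto the subspace represented by $\wedge^jX_t^0v$. Itô's formula gives
$$d\log\|\wedge^jX_t^0v\|=\varepsilon\operatorname{tr}(P\,dW)+\varepsilon^2j(n-j)\,dt .$$
This logarithm is therefore Gaussian, with mean $\varepsilon^2j(n-j)t$ and variance $2j\varepsilon^2t$.

The quantity $\Lambda_j=\log\|\wedge^jX_t^0\|_2$ differs from the maximum of these logarithms over coordinate $j$-vectors by at most $\frac12\log\binom nj$. So $\Lambda_j/t\to\varepsilon^2j(n-j)$, with exponentially small deviation probabilities. Since $\gamma_k=2\Lambda_k-\Lambda_{k-1}-\Lambda_{k+1}$, the same holds for $\gamma_k(X_t^0)/t\to2\varepsilon^2$. Part (i) transfers the lower-tail bound to $X_t$, and Borel–Cantelli finishes the proof.

**(iii)** Let $\omega_j$ be the cosine of the largest principal angle between a Haar $j$-dimensional subspace and a fixed one. Represent the former by an $n\times j$ Gaussian matrix $G$ with top square block $G_0$. Then $\omega_j\ge s_{\min}(G_0)/\|G\|_2$. The standard estimates $\mathbb P(s_{\min}(G_0)\le x/\sqrt j)=O(x)$ [19] and $\mathbb E\|G\|_2\le2\sqrt n$ give, for an absolute $c>0$,
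$$\mathbb P(\omega_j\ge c/n)\ge0.9,\qquad \mathbb E\log(1/\omega_j)<\infty. \tag{8}$$

For a Haar subspace $V$, the tangent of the largest angle between $X_tV$ and the top left singular space of $X_t$ is at most $e^{-\gamma_k(X_t)}/\omega_k$. Here $\omega_k$ is measured against the top right singular space, and its law does not depend on $t$. By (8) and Borel–Cantelli, $\log(1/\omega_k)=o(t)$ along integers. Apply (ii) to both subspaces. ∎

## B Proofs for Forgetting

### B.1 Contraction on a Circle

Identify the lines of $\mathbb R^2$ with $\mathbb T=\mathbb R/\pi\mathbb Z$. For $u=\sum_j\hat u_je^{2ij\theta}$, Douglas's formula reads
$$[u]^2:=\sum_j|j|\,|\hat u_j|^2=\frac1{4\pi^2}\iint_{\mathbb T^2}\frac{|u(\theta)-u(\theta')|^2}{\sin^2(\theta-\theta')}\,d\theta\,d\theta' .$$
The projective map $h$ induced by $g\in GL_2(\mathbb R)$ has $|h'(\theta)|=|\det g|/\|g(\cos\theta,\sin\theta)^\top\|^2$. Consequently
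$$\sin^2(h\theta-h\theta')=|h'(\theta)h'(\theta')|\sin^2(\theta-\theta'),\qquad\text{and so}\qquad[u\circ h]=[u].$$

**Lemma B.1 (Circle Lemma).** Let $\theta_s=h_s(\theta_{s-1}+\phi_s)$ for $1\le s\le N$. Assume that the $h_s$ are fixed projective maps and that the $\phi_s$ are independent with bounded densities. Let $\delta$ be the total variation distance between the laws of $\theta_N$ from two starting points.

(a) Put $\rho_s=\sup_{j\ne0}|\mathbb Ee^{2ij\phi_s}|$ and $\kappa_s=\sup_j|j|^{1/2}|\mathbb Ee^{2ij\phi_s}|$. For $N\ge2$,
$$\delta\le\frac\pi2\,\kappa_1\kappa_N\prod_{1<s<N}\rho_s .$$

(b) If $N$ is even and each $\phi_s$ is centered Gaussian with variance $r/(2N)$, then $\delta\le3e^{-r}$.

*Proof.* Let $v_s$ be a primitive of the difference of the two laws at time $s$. We may take $v_0$ to be the indicator of an arc. Up to sign, $v_s$ is obtained from $v_{s-1}$ by convolution followed by composition with $h_s^{-1}$.

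For a test function $u_N:\mathbb T\to[0,1]$, define $u_{s-1}(\theta)=\mathbb E\,u_s(h_s(\theta+\phi_s))$. All the functions $u_s$ and $v_s$ have oscillation at most one. Each therefore satisfies $\sum_{j\neq0}|\hat u_j|^2\le1/4$. For $1\le s<N$, Parseval's identity gives
$$\Big|\int u_N\,dv_N\Big|=\Big|\int u_s\,dv_s\Big|\le2\pi[u_s][v_s]. \tag{9}$$

For (a), we have $[v_1]\le\kappa_1/2$, $[u_{N-1}]\le\kappa_N/2$ and $[u_{s-1}]\le\rho_s[u_s]$. Use (9) with $s=1$.

For (b), each convolution runs the heat flow with multipliers $e^{-j^2\tau}$ for time $r/N$. Along this flow, $y=[u]^2$ satisfies
$$y'=-2\sum_j|j|^3|\hat u_j|^2\le-2\max(y,16y^3).$$
The cubic bound is Hölder's inequality $y^3\le(\sum_{j\ne0}|\hat u_j|^2)^2\sum_j|j|^3|\hat u_j|^2$. The projective maps leave $y$ unchanged.

Thus $y\le1/(8\sqrt\tau)$ after total heat time $\tau$, and $y\le\frac14e^{1/2-2\tau}$ for $\tau\ge1/4$. The same bounds hold for $v$. Using (9) with $s=N/2$ gives $\delta\le\frac\pi2e^{1/2-r}\le3e^{-r}$ for $r\ge1/2$. For smaller $r$ the claim is trivial. ∎

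### B.2 Reduction to Pencils

A *flag* is a chain $V^1\subset\dots\subset V^{n-1}$ with $\dim V^j=j$. A *pencil* is the set of flags in which every member except one, say $V^j$, is prescribed. Two flags are *adjacent* if they lie in a common pencil.

Any two states are joined by at most $D$ steps, where the two states in each step extend to adjacent flags. For subspaces, exchange one basis vector at a time. Two $k$-frames lie in a common subspace of dimension $\ell\le2k$. Extend them to flags that agree from this subspace upward. The Bruhat decomposition joins these flags in at most $\ell(\ell-1)/2\le2k^2$ steps. By the triangle inequality, it suffices to prove each forgetting bound for adjacent flags, without the factor $D$.

For every pencil, choose measurably an orthonormal basis $e,e'$ of $V^{j+1}\cap(V^{j-1})^\perp$. Parametrize the pencil by
$$V^j(\theta)=V^{j-1}+\operatorname{span}(e\cos\theta+e'\sin\theta).$$
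The rotation $e^{\phi J}$ preserves the pencil and acts by $\theta\mapsto\theta+\phi$. Any invertible matrix maps the pencil projectively onto another pencil.

Suppose each factor in an independent product can be represented as
$$X_s=X_s'e^{\phi_sJ}, \tag{10}$$
where $J$ belongs to the current pencil. The next pencil depends only on $X_s'$. Conditionally on all the $X_s'$, the angles $\phi_s$ are therefore independent, and the position in the pencil follows the chain of Lemma B.1. Two adjacent flags can use the same sequence $X_s'$. By convexity, their final total variation distance is at most $\mathbb E\delta$.

### B.3 Proof of Theorem 3.2

Let $\Pi(A)=A_--A_-^\top$, where $A_-$ is the strictly lower triangular part of $A$.

**Lemma B.2.** For $M_0\in O(n)$, the process $\operatorname{qf}(X_tM_0)$ has the law of the solution of
$$dM=M\,\Pi(M^\top CM)\,dt+\varepsilon(\circ dK)M. \tag{11}$$

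*Proof.* Differentiating the QR factorization gives $dM=M\,\Pi(M^\top(C\,dt+\varepsilon\circ dW)M)$. Both $\Pi(M^\top dW\,M)$ and $M^\top dK\,M$ are standard skew-symmetric Brownian increments. The two noise generators therefore differ by a vector field $M\mapsto M\Xi(M)$ with $\Xi$ skew-symmetric.

Both generators commute with left multiplication by $O(n)$, so $\Xi$ is constant. Both commute with right multiplication by diagonal sign matrices, so $\Xi$ is diagonal. Hence $\Xi=0$. ∎

**Upper bound.** Divide $[0,t]$ into an even number $N$ of equal intervals. On each, first apply the rotational noise of (11), and then the deterministic flow. The latter acts on flags by an invertible matrix. This Lie–Trotter scheme converges in law to (11), and total variation is lower semicontinuous under weak convergence. It suffices to bound the scheme.

The rotational noise has generator $\frac{\varepsilon^2}2\sum_bJ_b^2$. Here the $J_b$ are the plane rotation fields of any orthonormal basis, so we may take $J_1=J$. The sum is the Casimir operator of $SO(n)$ and commutes with $J_1$. Thus $J_1^2$ commutes with $\sum_{b>1}J_b^2$, and the semigroup factors in every finite-dimensional representation.

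By the Peter–Weyl theorem, each noise increment has the law of $R'e^{\phi J}$, with $\phi$ Gaussian of variance $\varepsilon^2t/N$ and independent of $R'$. This is (10). Lemma B.1(b) with $r=2\varepsilon^2t$ proves (4).

**Sharpness.** Let $C$ be constant and symmetric, and put $F(P)=\operatorname{tr}(CP)$. In the principal-angle metric on the Grassmannian, the projector of (11) has generator $\frac{\varepsilon^2}2\Delta+\frac12\nabla F\cdot\nabla$. It is reversible for
$$d\mu\propto e^{F/\varepsilon^2}\,d\mathrm{vol}. \tag{12}$$
Testing against an eigenfunction shows that a forgetting exponent cannot exceed the spectral gap.

Take $C=L\operatorname{diag}(I_{k-1},0,0,-I_{n-k-1})$ and let $L\to\infty$. By symmetry, $\mu$ converges to the uniform law on the circle of maximizers of $F$. On this circle, $P_{kk}-P_{k+1,k+1}$ equals $\cos2\theta$ and has squared gradient $4\sin^22\theta$. Its Rayleigh quotient tends to $2\varepsilon^2$. ∎

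## C Proofs for Entry Times

### C.1 Proof of Corollary 3.3

Let $\mu$ be the measure (12) for $C_{\rm sig}$. Let $V_\star$ be a top eigenspace of dimension $k$, and put $d=k(n-k)$. If $V$ has principal angles $\theta_i$ with $V_\star$, then
$$\mathcal E(V)=\sum_i\big(u_i^\top C_{\rm sig}u_i-w_i^\top C_{\rm sig}w_i\big)\sin^2\theta_i,$$
where $u_i\in V_\star$ and $w_i\perp V_\star$ are the associated unit vectors. The coefficients are nonnegative.

Passing to the geodesic midpoint of $V_\star$ and $V$ halves each angle. This reduces $\mathcal E$ by at least a factor of two, since $\sin^2(\theta/2)\le\frac12\sin^2\theta$ on $[0,\pi/2]$. The midpoint map is injective off the cut locus. Its Jacobian is at least $2^{-d}$ by Bishop's inequality, because the Grassmannian has nonnegative curvature. Therefore
$$\int e^{-\mathcal E/\varepsilon^2}\,d\mathrm{vol}\ge2^{-d}\int e^{-\mathcal E/(2\varepsilon^2)}\,d\mathrm{vol},\qquad\text{that is,}\qquad\mathbb E_\mu e^{\mathcal E/(2\varepsilon^2)}\le2^d .$$
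By Markov's inequality, the stated event has $\mu$-probability at most $e^{-z}$.

If $E=0$, Theorem 3.2 puts the law of $P_T$ within $3ke^{-2\varepsilon^2s}$ of $\mu$. In (11), the perturbation $E$ adds a drift of squared length
$$\sum_{i>j}(M^\top EM)_{ij}^2\le\tfrac12\|\operatorname{tf}E\|_F^2 .$$
By Girsanov's theorem, its relative entropy cost on the window is at most $(4\varepsilon^2)^{-1}\int\|\operatorname{tf}E\|_F^2\,dt$. Pinsker's inequality gives the last term. ∎

### C.2 Proof of Proposition 3.4

Put $q_i=\langle u,Me_i\rangle^2$, so that $A_{ii}=q_i$, $A_{ij}^2=q_iq_j$ and $\sum_iq_i=1$. Itô's formula gives
$$dq_i=\Big(2q_i\big(q_i-\textstyle\sum_jq_j^2\big)+\varepsilon^2(1-nq_i)\Big)dt+2\varepsilon\sqrt{q_i(1-q_i)}\,db_i ,$$
where each $b_i$ is a standard Brownian motion. Let $\mathcal L$ be the generator of (5).

**(i)** While $q_i\le a/4$, its drift is at most $\varepsilon^2-aq_i/2$. With $\alpha=n/8$,
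$$\mathcal Le^{\alpha q_i}\le\frac a8(1-2\alpha q_i)e^{\alpha q_i}\le\frac a8 .$$
Under Haar measure, the moments of $nq_i$ are bounded by those of $\chi_1^2$. Hence $\mathbb Ee^{\alpha q_i(0)}\le(3/4)^{-1/2}<2$.

Stop $\sum_ie^{\alpha q_i}$ at the first time that $q\ge a/4$. The stopped expectation at time $t$ is at most $n(2+t)$. The value at the stopping time is at least $e^{an/32}$. This proves (i).

**(ii)** Suppose $q_1(0)=1$ and put $y=1-q_1$. For $y\le1/4$, the drift of $y$ is at most
$$-2y(1-y)(1-2y)+a\le-\tfrac34y+a .$$
With $\alpha=n/(8a)$,
$$\mathcal Le^{\alpha y}\le\alpha(a-y/2)e^{\alpha y}\le\frac n8e^{n/4}.$$
At $y=1/4$ we have $e^{\alpha y}\ge e^{n/2}$. Stopping there proves (ii). ∎

## D Proofs for Discrete Products

### D.1 Proof of Theorem 4.1(i)

Fix a factor $X$ and a generator $J$. Let $\phi$ be uniform on $\mathbb R/2\pi\mathbb Z$ and independent of $X$, and set $X'=Xe^{-\phi J}$. This gives (10).

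Let $\nu$ be the conditional law of $\phi$ given $X'$, and let $\nu^s$ be its translate by $s$. The bijection $(X',\phi)\mapsto(X'e^{\phi J},\phi)$ shows that
$$\mathbb E\,d_{\rm TV}(\nu,\nu^s)=d_{\rm TV}(X,Xe^{sJ})\le\beta|s| .$$
By the triangle inequality, $2^ld_{\rm TV}(\nu,\nu^{2^{-l}})$ increases with $l$ to a limit $b$. Monotone convergence gives $\mathbb Eb\le\beta$. Taking a weak limit of difference quotients shows that $\nu$ has a density of total variation at most $2b$.

Fix $j\ne0$, and let $\hat\nu_j=\int e^{2ij\phi}\,d\nu$. Reduce $w=2j\phi-\arg\hat\nu_j$ to $[-\pi,\pi)$. Its density on the circle has total variation at most $b/|j|$. Hence $|\hat\nu_j|\le b/|j|$, and the density of $w$ is at most $(1+\pi b)/(2\pi)$.

A random variable with density at most $h$ has second moment at least $1/(12h^2)$. Since $1-\cos w\ge2w^2/\pi^2$,
$$1-|\hat\nu_j|=\int(1-\cos w)\,d\nu\ge\frac2{3(1+\pi b)^2}.$$
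In the notation of Lemma B.1, Jensen's inequality now gives
$$\mathbb E\kappa\le\sqrt\beta,\qquad\mathbb E\rho\le1-\frac2{3(1+\pi\beta)^2}.$$
These bounds hold conditionally on all earlier $X_s'$. Take iterated expectations in Lemma B.1(a) and apply Section B.2. ∎

### D.2 Proof of Theorem 4.1(ii)

**Step 1 (No almost invariant half-densities).** Let $GL_2(\mathbb R)$ act isometrically on real $L^2(\mathbb T,d\theta/\pi)$ by
$$\mathcal U(g)f=(f\circ g^{-1})\,|(g^{-1})'|^{1/2}.$$
Let $H_1=\operatorname{diag}(1,-1)$, and let $H_2$ be its conjugate by the rotation through $\pi/4$. Let $I_\alpha$ be the open arc of radius $\pi/8$ about $\alpha$.

Since $e^{-2}\cot(\pi/8)<\tan(\pi/8)$, the map $e^{H_1}$ sends the complement of $I_{\pi/2}$ into $I_0$. Likewise $e^{H_2}$ sends the complement of $I_{3\pi/4}$ into $I_{\pi/4}$. The four arcs are disjoint, so every probability measure $\mu$ satisfies
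$$d_{\rm TV}(e^{H_1}\mu,\mu)+d_{\rm TV}(e^{H_2}\mu,\mu)\ge1 .$$
Take $d\mu=f^2d\theta/\pi$ with $\|f\|=1$. Cauchy–Schwarz gives $\|\mathcal U(e^{H_i})f-f\|\ge1/2$ for some $i$. Put $N=\lceil2\beta\rceil\le3\beta$ and $g=e^{H_i/N}$. By the triangle inequality,
$$a:=\|\mathcal U(g)f-f\|\ge\frac1{2N}.$$

**Step 2 (One-step contraction).** Fix a base $V^{k-1}\subset V^{k+1}$. A matrix $X$ determines a new base $\mathfrak b(X)$ and a map $Z(X)$ between the two-dimensional quotients. We write $Z(X)$ in measurably chosen orthonormal bases. Extend $g$ by the identity on the orthogonal complement of the plane $V^{k+1}\cap(V^{k-1})^\perp$. Then
$$\mathfrak b(Xg)=\mathfrak b(X),\qquad Z(Xg)=Z(X)g .$$

Put $T=\mathbb E[\,\mathcal U(Z)\mid\mathfrak b\,]$. Let $h(\mathfrak b)$ be a unit vector in the direction of $Tf$, and define $\psi(X)=\|\mathcal U(Z(X))f-h(\mathfrak b(X))\|$. Then
$$\mathbb E\|Tf\|=1-\tfrac12\mathbb E\psi(X)^2,\qquad\psi(X)+\psi(Xg)\ge a .$$
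Since $d_{\rm TV}(X,Xg)\le1/2$, the second relation gives $\mathbb P(\psi(X)\ge a/2)\ge1/4$. Therefore
$$\mathbb E\|Tf\|\le1-\frac{a^2}{32}\le1-\frac1{1152\beta^2}.$$

**Step 3 (Iteration).** Given the sequence of bases, the quotient maps are independent. Their product $Z_{1:t}$ thus has $\mathbb E[\,\mathcal U(Z_{1:t})\mid\text{bases}\,]=T_t\cdots T_1$. The formula for the derivative of a projective map gives $\langle\mathcal U(Z)1,1\rangle\ge(s_2(Z)/s_1(Z))^{1/2}$. Applying Step 2 successively, we obtain
$$\mathbb E\big(s_2(Z_{1:t})/s_1(Z_{1:t})\big)^{1/2}\le e^{-t/(1152\beta^2)} \tag{13}$$
for every initial base.

**Step 4 (Singular values).** Choose the initial base from an independent Haar flag, and write $X=X_{1:t}$. Let $\omega_j$ be the cosine of the largest angle between $V^j$ and the top $j$-dimensional right singular space of $X$, with $\omega_0=\omega_n=1$. Then
$$s_2(Z_{1:t})\ge s_{\min}(X|_{V^{k+1}})\ge\omega_{k+1}s_{k+1}(X),\qquad s_1(Z_{1:t})\le s_k(X)/\omega_{k-1}.$$
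For the last inequality, project along $V^{k-1}$ onto the orthogonal complement of the top $k-1$ right singular vectors. This projection has norm $1/\omega_{k-1}$ and does not change classes in the quotient.

The pair $(\omega_{k-1},\omega_{k+1})$ is independent of $X$. By (8), $\mathbb E(\omega_{k-1}\omega_{k+1})^{1/2}\ge0.8c/n$. Combining this with (13) proves the moment bound. Markov's inequality and Borel–Cantelli give the almost sure statement. ∎

### D.3 Proof of Lemma 4.2

Let $Z$ be $J$ or $H$, so that $\operatorname{tr}Z=0$, $\|Z\|_2=1$ and $\|Z\|_F^2=2$. The flow $X\mapsto Xe^{sZ}$ preserves Lebesgue measure. If $X$ has a weakly differentiable density $q$, integrating along the flow gives
$$d_{\rm TV}(Xe^{sZ},X)\le\tfrac12|s|\,\mathbb E|S|,\qquad S=\langle\nabla\log q(X),XZ\rangle_F .$$

*Gaussian entries.* Here $-S=\varepsilon^{-1}\langle G,AZ\rangle_F+\langle G,GZ\rangle_F$. For $Z=J$ the second term vanishes, and the first is Gaussian with variance at most $2/\varepsilon^2$. For $Z=H$ the terms are uncorrelated, and $\mathbb ES^2\le2/\varepsilon^2+4n$. This proves the first row.

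*Density $p$.* Put $\Psi_{ij}=(p'/p)(G_{ij})$, so that $S=\varepsilon^{-1}\langle\Psi,AZ\rangle_F+\langle\Psi,GZ\rangle_F$. The first term is centered with variance $O_p(\varepsilon^{-2})$. The second is a sum over $n$ independent rows, each of mean $-\operatorname{tr}Z=0$.

In one row, the terms $\Psi_{ij}G_{ij}Z_{jj}$ are independent. The terms $\Psi_{ij}G_{il}Z_{lj}$ with $j\ne l$ are uncorrelated unless they have the same pair $\{j,l\}$. Each row therefore has variance $O_p(\|Z\|_F^2)$. This proves the second row.

*Uniform ball.* Put $\alpha=2(e^{|s|}-1)/\varepsilon$ for small $s$. Since $\|X\|_2\le2$, the flow maps the ball of radius $(1-\alpha)\varepsilon$ about $A$ into the ball of radius $\varepsilon$. The total variation distance is thus at most $1-(1-\alpha)^{n^2}\le n^2\alpha$. Subdividing $s$ into small pieces proves the third row. ∎

### D.4 Proof of Corollary 4.3

If $G$ is an $n\times n$ standard Gaussian matrix, then $GM$ is an $n\times k$ standard Gaussian matrix. So the iteration has the law of the action of the matrices $A_t+\varepsilon G$.

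Introduce a third run that follows the primed run up to time $T-s$ and then uses $A_t$. Compare it with the unprimed run by Theorem 4.1(i), with $\beta=1/(\sqrt\pi\varepsilon)$. Since $2/(3(1+\pi\beta)^2)\ge\varepsilon^2/12$, this gives the first term. For $s<2$ that term exceeds one.

By the chain rule, the relative entropy between the third run and the primed run is at most $(2\varepsilon^2)^{-1}\sum_{T-s<t\le T}\|A_t-A_t'\|_F^2$. Pinsker's inequality gives the second term. ∎

### D.5 Proof of Proposition 4.4

Up to a scalar, $X_t=\Sigma_t^{1/2}Q\,\Sigma_t^{1/2}$, where $Q$ is a standard Wishart matrix with $m$ degrees of freedom. The outer factors act projectively on pencils, so it remains to analyze $Q$.

In an orthonormal basis adapted to the current pencil, write
$$Q=L\operatorname{diag}(Q_1,Q_2,Q_3)L^\top ,$$
with $L$ block lower unitriangular and block sizes $j-1$, $2$ and $n-j-1$. The matrix $L^\top$ fixes every flag of the pencil. Thus $(L,Q_1,Q_3)$ determines the image pencil, and $Q_2$ determines the position in it.

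The Wishart density is proportional to $(\det Q)^{(m-n-1)/2}e^{-\operatorname{tr}Q/2}$. The Jacobian of the factorization depends on $Q_2$ through $(\det Q_2)^{n-j-1}$. Given $(L,Q_1,Q_3)$, the block $Q_2$ is therefore Wishart with $m+n-2j$ degrees of freedom and scale matrix $(I+L_{32}^\top L_{32})^{-1}$.

Up to fixed projective maps before and after, this block sends $\theta$ to $\theta+\phi$. The angle $\phi$ has a density $\nu$ on $\mathbb T$ proportional to $|\cos\phi|^p$, where $1\le p=m+n-2j-1\le2m-3$. Integration by parts gives
$$\mathbb Ee^{2il\phi}=\prod_{r=1}^{|l|}\frac{p-2r+2}{p+2r},\qquad|l|\,|\mathbb Ee^{2il\phi}|\le\nu(0)\le\sqrt{\frac{p+1}{2\pi}} .$$
Hence $\rho=p/(p+2)\le1-1/m$ and $\kappa^2\le\sqrt{m/\pi}$. Condition on all the triples $(L,Q_1,Q_3)$, apply Lemma B.1(a), and sum along a path of adjacent states as in Section B.2. ∎
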